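# Adaptive rare event simulation with shaking transformations: a short proof of consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agarwal, De Marco, Gobet and Liu proved that their adaptive Parallel-One-Path (POP) estimator of a rare event probability is consistent. They assume a density condition at the ideal levels and locally uniform convergence of two Markov chain estimators. We give a two-step, elementary proof of their theorem under the same assumptions. It rests on an error bound that holds wherever the algorithm stops, so the limiting number of levels never has to be identified. As a separate complement, we show that in finite dimension, with shaking parameters in $(-1,1)$, their three assumptions can be replaced by continuity of the distribution function of the score.

**Key words:** Rare event, adaptive splitting, Markov chains, shaking transformations, consistency

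**AMS subject classifications:** 65C05, 65C40, 60J05

## 1 Introduction

Large hedging losses and clustered defaults occur too seldom for plain Monte Carlo simulation to measure their probabilities. Splitting methods approach such events through a succession of less extreme ones. The user rarely knows where to place the intermediate levels, so it is natural to let the simulation choose them. This paper is about the convergence of one such scheme, the adaptive POP method of [ADGL17].

### 1.1 Adaptive Levels in Rare Event Simulation

The target is $\alpha=\mathbb P(V\le\bar a)>0$, where $V$ is a real score depending on a Gaussian input. Given $p\in(0,1)$, the method runs one Markov chain of length $N$ below the current level and takes the empirical $p$-quantile of the scores as the next level. It stops when it crosses $\bar a$.

Both the levels and their number are random. If $\alpha$ is a power of $p$, one of the ideal levels is $\bar a$ itself, and the number of levels need not converge as $N\to\infty$.

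### 1.2 Convergence Results in Literature

Choosing levels as empirical quantiles goes back to subset simulation [AB01]. Cérou, Del Moral, Furon and Guyader [CDFG12] analysed an idealized version, in which every level receives a new independent sample. Cérou and Guyader [CG16] treated the particle version with Markov moves. They assume that $\log\alpha/\log p$ is not an integer and show that the number of levels stabilizes.

The POP method with fixed levels is due to Gobet and Liu [GL15]; see [ESWD22] for a later use. Consistency of the adaptive version is Theorem 9 of [ADGL17], and the proof given there is the only one we know. It takes five lemmas and a corollary, passes repeatedly to almost surely convergent subsequences, and argues separately for integer and non-integer $\log\alpha/\log p$. Its two assumptions on the chains are motivated there by a geometric ergodicity theorem, which needs a lower bound on the acceptance rate, but they are not derived from it.

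### 1.3 Our Contributions

Our main contribution is a short proof of [ADGL17, Theorem 9], restated as Theorem 1 below with no added hypothesis. Let $F$ be the distribution function of $V$. If the last level above $\bar a$ is the $l$-th one, $\hat Q^l$, then

$$\alpha=F(\hat Q^l)\times\mathbb P(V\le \bar a\mid V\le s)\big|_{s=\hat Q^l}$$

holds exactly. The algorithm replaces the first factor by $p^l$ and the second by an empirical frequency. Its error is therefore at most the sum of these two errors, *whatever the value of $l$*.

This observation removes the case distinction and the convergence analysis of the randomly indexed last level. The proof also needs no subsequences and no continuity of the conditional quantile function. The idea of following the levels through their $F$-values is borrowed from the idealized analysis in [CDFG12].

The last step of the proof can be reused. Together with an elementary law of large numbers, it gives consistency in finite dimension whenever $F$ is continuous and the shaking parameters lie in $(-1,1)$ (Theorem 3). The proof of Theorem 1 does not depend on this complement.

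### 1.4 Organization

Section 2 describes the algorithm and states the consistency theorem. Section 3 treats finite-dimensional models, and Section 4 concludes. All proofs are in Appendix A; that of Theorem 1 is contained in Appendix A.1.

## 2 Main Results

Let $X$ be an isonormal Gaussian process over a real separable Hilbert space $\mathcal H$, identified with its coordinates $(X_h)$ in an orthonormal basis. The score is $V=\psi(X)$ for a measurable real function $\psi$, which is $\varphi\circ\Psi_Z$ in the notation of [ADGL17]. We set $F(v)=\mathbb P(V\le v)$ and $F(\infty)=1$. Throughout, $\bar a\in\mathbb R$ and $p\in(0,1)$ are fixed, and

$$\alpha:=F(\bar a)>0 .$$

### 2.1 Splitting and Ideal Levels

For $s\in(-\infty,\infty]$ with $F(s)>0$, put

$$g_p(s):=\inf\{v:\mathbb P(V\le v\mid V\le s)\ge p\},\qquad r(s):=\mathbb P(V\le\bar a\mid V\le s).$$

When $F(s)=0$ we set both to $0$; these values play no role. If $F$ is continuous, so is the conditional distribution function $v\mapsto F(\min(v,s))/F(s)$, which then equals $p$ at its $p$-quantile. Hence

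$$F(g_p(s))=p\,F(s)\quad\text{if }F(s)>0. \tag{2.1}$$

By the definition of conditional probability,

$$\alpha=F(s)\,r(s)\quad\text{if }s\ge\bar a. \tag{2.2}$$

The ideal levels are $Q^0:=\infty$ and $Q^{l+1}:=g_p(Q^l)$. For continuous $F$, (2.1) gives $F(Q^l)=p^l$. Define the integer $L^*\ge0$ and the set $\Lambda$ by

$$p^{L^*+1}<\alpha\le p^{L^*},\qquad \Lambda:=\{L^*-1,L^*\}\cap\{0,1,2,\dots\}. \tag{2.3}$$

### 2.2 Shaking with Rejection

Given parameters $\rho_h\in[-1,1]$, the *shaker* is the map

$$K(x,x'):=\Big(\rho_hx_h+\sqrt{1-\rho_h^2}\;x'_h\Big)_h .$$

Fix a starting point $x_0$, and let $X'_1,X'_2,\dots$ be independent copies of $X$. For a measurable set $B$, the *chain with acceptance set $B$* is defined by $X_0=x_0$ and

$$X_i:=\begin{cases}K(X_{i-1},X_i')&\text{if }K(X_{i-1},X_i')\in B,\\ X_{i-1}&\text{otherwise.}\end{cases} \tag{2.4}$$

A *run at level $s$* consists of $N$ steps of this chain with $B=\{\psi\le s\}$. It produces

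$$\hat F_N(v;s):=\frac1N\sum_{i=1}^N\mathbf 1_{\psi(X_i)\le v},\qquad \hat g_{N,p}(s):=\min\{v:\hat F_N(v;s)\ge p\},\qquad \hat r_N(s):=\hat F_N(\bar a;s).$$

Thus $\hat g_{N,p}(s)$ is the $\lceil Np\rceil$-th smallest of the $N$ scores.

### 2.3 Adaptive POP Method and Its Consistency

**Initialization.** Set $\hat Q^0:=\infty$.

**Iteration.** Given $\hat Q^l$, perform a run at that level, from $x_0$ and with innovations independent of all earlier ones. From this run compute
$$\hat Q^{l+1}:=\hat g_{N,p}(\hat Q^l),\qquad \hat r^{\,l}:=\hat r_N(\hat Q^l).$$

**Output.** With $L_N:=\min\{l\ge0:\hat Q^{l+1}\le\bar a\}$, return
$$\hat\alpha_N:=p^{L_N}\,\hat r^{\,L_N}.$$

The dependence of $\hat Q^l$ and $\hat r^{\,l}$ on $N$ is left implicit. For the analysis we let the iteration continue after $L_N$, which does not affect the output. We set $\hat\alpha_N=0$ if $L_N=\infty$.

Below, a *neighbourhood* of $Q^l$ means an open interval containing $Q^l$ if $l\ge1$, and the set $\{\infty\}$ if $l=0$.

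**Assumption 1.** *$V$ has a density, which is continuous and positive at each of $Q^1,\dots,Q^{L^*}$.*

**Assumption 2.** *For $0\le l\le L^*$, there is a neighbourhood $I_l$ of $Q^l$ such that, for every $\varepsilon>0$,*
$$\lim_{N\to\infty}\ \sup_{s\in I_l}\mathbb P\big(|\hat g_{N,p}(s)-g_p(s)|>\varepsilon\big)=0 .$$

**Assumption 3.** *For $l\in\Lambda$, there is a neighbourhood $J_l$ of $Q^l$ such that, for every $\varepsilon>0$,*
$$\lim_{N\to\infty}\ \sup_{s\in J_l}\mathbb P\big(|\hat r_N(s)-r(s)|>\varepsilon\big)=0 .$$

These are the assumptions of [ADGL17], where the last two are phrased through upper bounds $b(s,N,\varepsilon)$ and $c(s,N,\varepsilon)$ on the same probabilities. That paper also imposes Assumption 2 for $l=L^*+1$ and takes $\psi(x_0)\le\bar a$. We need neither condition.

**Theorem 1** ([ADGL17, Theorem 9])**.** *Under Assumptions 1, 2 and 3, $\hat\alpha_N\to\alpha$ in probability as $N\to\infty$.*

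The proof is in Appendix A.1. It places no restriction on the dimension of $\mathcal H$ or on $\log\alpha/\log p$.

**Remark 2.1.** The original proof shows that $\hat Q^{L^*+1}$ converges, using continuity of $g_p$ at $Q^{L^*}$. Assumption 1 alone does not give this continuity when $L^*\ge1$, because $F$ may be flat at height $p^{L^*+1}$. The question does not arise here, since we only need $F(\hat Q^{L^*+1})$ to converge.

## 3 Application to Finite-Dimensional Models

Assumptions 2 and 3 are hard to check for a given model, whereas the results of this section need nothing of that kind. Here $\mathcal H=\mathbb R^d$, $\gamma$ is the standard Gaussian measure on $\mathbb R^d$, and $|\rho|_\infty:=\max_j|\rho_j|$.

**Proposition 2.** *Let $\mathcal H=\mathbb R^d$, $|\rho|_\infty<1$, $x_0\in\mathbb R^d$ and $\eta\in(0,1]$. There is a sequence $e_N\to0$, depending only on $d,\rho,x_0,\eta$, with the following property. For all Borel sets $B,C$ with $\gamma(B)\ge\eta$, the chain (2.4) satisfies*

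$$\mathbb E\,\Big|\frac1N\sum_{i=1}^N\mathbf 1_C(X_i)-\frac{\gamma(C\cap B)}{\gamma(B)}\Big|\le e_N .$$

**Theorem 3.** *Let $\mathcal H=\mathbb R^d$ and $|\rho|_\infty<1$, and suppose that $F$ is continuous. Then, for every starting point $x_0$, $\hat\alpha_N\to\alpha$ in probability.*

The proofs are in Appendices A.2 and A.3. They require no lower bound on the acceptance rate and no regularity of the level sets.

**Example.** Take a basket $V=\sum_j c_je^{Z_j}$ with $c_j>0$, where $Z$ is an affine function of $X$ with invertible covariance matrix. Given the other coordinates of $Z$, the score is a strictly increasing function of a nondegenerate Gaussian variable. So $F$ is continuous, and Theorem 3 applies to every $\bar a>0$ whenever $|\rho|_\infty<1$.

## 4 Conclusion

Under the assumptions of [ADGL17], consistency of the adaptive POP estimator follows from one induction and the identity (2.2), applied at the level where the algorithm stops. In finite dimension with $|\rho|_\infty<1$, continuity of $F$ is enough. Both results concern chains restarted from a fixed point. We do not treat the sample-dependent restarts suggested in [ADGL17, Remark 2.3], and we claim no rate of convergence.

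## References

[AB01] S.-K. Au and J.L. Beck. Estimation of small failure probabilities in high dimensions by subset simulation. *Probabilistic Engineering Mechanics*, 16(4):263–277, 2001.

[ADGL17] A. Agarwal, S. De Marco, E. Gobet, and G. Liu. Rare event simulation related to financial risks: efficient estimation and sensitivity analysis. Preprint hal-01219616v2, December 2017.

[AG11] S. Asmussen and P.W. Glynn. A new proof of convergence of MCMC via the ergodic theorem. *Statistics & Probability Letters*, 81(10):1482–1485, 2011.

[ALPW22] C. Andrieu, A. Lee, S. Power, and A.Q. Wang. Poincaré inequalities for Markov chains: a meeting with Cheeger, Lyapunov and Metropolis. arXiv:2208.05239, 2022.

[CDFG12] F. Cérou, P. Del Moral, T. Furon, and A. Guyader. Sequential Monte Carlo for rare event estimation. *Statistics and Computing*, 22(3):795–808, 2012.

[CG16] F. Cérou and A. Guyader. Fluctuation analysis of adaptive multilevel splitting. *Annals of Applied Probability*, 26(6):3319–3380, 2016.

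[ESWD22] D. Elfverson, R. Scheichl, S. Weissmann, and F.A. DiazDelaO. Adaptive multilevel subset simulation with selective refinement. arXiv:2208.05392, 2022.

[GL15] E. Gobet and G. Liu. Rare event simulation using reversible shaking transformations. *SIAM Journal on Scientific Computing*, 37(5):A2295–A2316, 2015.

[RW01] M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 185(2):564–603, 2001.

[Tie94] L. Tierney. Markov chains for exploring posterior distributions. *Annals of Statistics*, 22(4):1701–1728, 1994.

## A Proofs

Write $U_l:=F(\hat Q^l)$. Limits of random variables are in probability as $N\to\infty$, and "w.h.p." means with probability tending to $1$.

### A.1 Proof of Theorem 1

**Step 1: Each run is accurate.** We show that

$$U_l\to p^l\quad(0\le l\le L^*+1),\qquad\qquad \hat r^{\,l}-r(\hat Q^l)\to0\quad(l\in\Lambda). \tag{A.1}$$

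We have $U_0=1$. Suppose that $U_l\to p^l$ for some $l\le L^*$. Then $\hat Q^l$ lies w.h.p. in any given neighbourhood of $Q^l$. This is trivial for $l=0$. For $l\ge1$ and $\delta>0$, Assumption 1 gives $F(Q^l-\delta)<p^l<F(Q^l+\delta)$. So w.h.p. $U_l$ lies strictly between these two numbers, which forces $|\hat Q^l-Q^l|<\delta$.

The next run uses innovations independent of $\hat Q^l$. Conditioning on $\hat Q^l$ and using Assumption 2, we get

$$\mathbb P\big(|\hat Q^{l+1}-g_p(\hat Q^l)|>\varepsilon\big)\le\mathbb P(\hat Q^l\notin I_l)+\sup_{s\in I_l}\mathbb P\big(|\hat g_{N,p}(s)-g_p(s)|>\varepsilon\big)\longrightarrow0 .$$

A continuous distribution function is uniformly continuous, so $U_{l+1}-F(g_p(\hat Q^l))\to0$. Since $U_l>0$ w.h.p., (2.1) turns this into $U_{l+1}-pU_l\to0$. Hence $U_{l+1}\to p^{l+1}$.

For $l\in\Lambda$, the same conditioning with $J_l$ and Assumption 3 gives $\hat r^{\,l}-r(\hat Q^l)\to0$.

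**Step 2: (A.1) implies consistency.** By (2.3) and (A.1), w.h.p. $U_{L^*+1}<\alpha$ and $U_l>\alpha$ for all $1\le l<L^*$. As $\alpha=F(\bar a)$, this means that $\hat Q^{L^*+1}<\bar a$ and $\hat Q^l>\bar a$ for all $1\le l<L^*$. Thus $L_N\in\Lambda$ w.h.p.

On the event $\{L_N=l\}$ we have $\hat Q^l>\bar a$, so $\alpha=U_l\,r(\hat Q^l)$ by (2.2), while $\hat\alpha_N=p^l\,\hat r^{\,l}$. All four factors lie in $[0,1]$. Therefore, on $\{L_N\in\Lambda\}$,

$$|\hat\alpha_N-\alpha|\le\max_{l\in\Lambda}\Big(|p^l-U_l|+|\hat r^{\,l}-r(\hat Q^l)|\Big),$$

and the right-hand side tends to $0$ by (A.1). □

### A.2 Proof of Proposition 2

The argument combines three familiar devices: the Cesàro averages from the proof of the mean ergodic theorem, a truncation of weak Poincaré type [RW01, ALPW22], and restarting a Metropolis chain at its first accepted move [Tie94, AG11]. We give all details, since the bounds must be uniform in $B$.

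The law of $K(x,X')$ is $k(x,y)\gamma(\mathrm dy)$, where

$$k(x,y)=\prod_{j=1}^d\frac1{\sqrt{1-\rho_j^2}}\exp\Big(\frac{2\rho_jx_jy_j-\rho_j^2(x_j^2+y_j^2)}{2(1-\rho_j^2)}\Big).$$

This function is positive and symmetric. The $j$-th exponent equals $\frac{x_j^2}{2}-\frac{(x_j-\rho_jy_j)^2}{2(1-\rho_j^2)}$, so $M:=\sup_yk(x_0,y)$ is finite.

Let $\pi:=\gamma(\cdot\mid B)$, let $P$ be the transition kernel of (2.4), and set $f:=\mathbf 1_C-\pi(C)$. The measure $\pi(\mathrm dx)P(x,\mathrm dy)$ is the sum of $\gamma(B)k(x,y)\pi(\mathrm dx)\pi(\mathrm dy)$ and a measure carried by the diagonal. It is therefore symmetric, and $\pi$ is invariant.

**Step 1: Stationary start.** Put $w_n:=\frac1n\sum_{j=0}^{n-1}P^jf$, so that $\pi(w_n)=0$. The functions $f$, $P^nf$ and $w_n$ all take values in $[-\pi(C),1-\pi(C)]$. In particular $|w_n|\le1$ and $|w_n-Pw_n|=|f-P^nf|/n\le1/n$. Hence

$$\frac{\gamma(B)}2\iint\big(w_n(x)-w_n(y)\big)^2k(x,y)\,\pi(\mathrm dx)\pi(\mathrm dy)=\pi\big(w_n(w_n-Pw_n)\big)\le\frac1n .$$

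Now write $\pi(w_n^2)=\frac12\iint(w_n(x)-w_n(y))^2\,\pi(\mathrm dx)\pi(\mathrm dy)$. Where $k\ge n^{-1/2}$, use the last display. Elsewhere, bound the square by $1$ and $\pi$ by $\gamma/\eta$. This gives

$$\pi(w_n^2)\le\frac1{\eta\sqrt n}+\frac{(\gamma\otimes\gamma)(k<n^{-1/2})}{2\eta^2}=:\delta_n^2 .$$

Since $k>0$, we have $\delta_n\to0$. For the chain started from $\pi$, Cauchy–Schwarz and $|f|\le1$ yield

$$\mathbb E_\pi\Big[\Big(\frac1N\sum_{i=0}^{N-1}f(X_i)\Big)^2\Big]\le\frac2{N^2}\sum_{0\le i\le j<N}\pi(fP^{j-i}f)=\frac2{N^2}\sum_{n=1}^Nn\,\pi(fw_n)\le\frac2N\sum_{n=1}^N\delta_n=:\sigma_N^2 .$$

The sequence $\sigma_N$ tends to $0$ and does not depend on $B$ or $C$.

**Step 2: Start from $x_0$.** Choose $t>0$ such that $\gamma(k(x_0,\cdot)<t)\le\eta/2$. A proposal from $x_0$ is then accepted with probability

$$\theta:=\int_Bk(x_0,y)\,\gamma(\mathrm dy)\ge t\eta/2=:\theta_0 .$$

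The time $\tau$ of the first acceptance is geometric, with mean at most $1/\theta_0$. The law of $X_\tau$ is

$$\theta^{-1}k(x_0,y)\mathbf 1_B(y)\gamma(\mathrm dy)\le(M/\theta_0)\,\pi(\mathrm dy).$$

The sums of $f(X_i)$ over $1\le i\le N$ and over $\tau\le i<\tau+N$ differ by at most $2\tau$. By the strong Markov property and Step 1,

$$\mathbb E\,\Big|\frac1N\sum_{i=1}^Nf(X_i)\Big|\le\frac2{\theta_0N}+\frac M{\theta_0}\,\sigma_N=:e_N .$$

This sequence has the required properties. □

### A.3 Proof of Theorem 3

Step 2 of Appendix A.1 uses none of Assumptions 1–3 directly, so it suffices to prove (A.1).

We have $U_0=1$. Suppose that $U_l\to p^l$, and let $G(v):=\hat F_N(v;\hat Q^l)$ be the empirical distribution function of the next run. Condition on $\hat Q^l$. On the event $\{U_l\ge p^l/2\}$, which holds w.h.p., apply Proposition 2 with $\eta=p^l/2$, $B=\{\psi\le\hat Q^l\}$ and $C=\{\psi\le v\}$. For each fixed $v$, this gives

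$$G(v)-\frac{\min(F(v),U_l)}{U_l}\to0. \tag{A.2}$$

Taking $v=\bar a$ yields $\hat r^{\,l}-r(\hat Q^l)\to0$.

Next, let $\varepsilon>0$ be so small that $p^{l+1}\pm\varepsilon\in(0,p^l)$. By continuity of $F$, there are real numbers $v_\pm$ with $F(v_\pm)=p^{l+1}\pm\varepsilon$. By (A.2), $G(v_\pm)\to p\pm\varepsilon p^{-l}$, so w.h.p. $G(v_-)<p<G(v_+)$. On this event $v_-<\hat Q^{l+1}\le v_+$, and hence $|U_{l+1}-p^{l+1}|\le\varepsilon$. Thus $U_{l+1}\to p^{l+1}$, which completes the induction and proves (A.1). □
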